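\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\CD}{\operatorname{CD}}
\newcommand{\Wg}{W_{\mathrm{geo}}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}

\title{On the Benjamini--Kalai--Schramm theorem for strongly log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On products of spaces with Bakry--\'Emery curvature at least $1$, Ivanisvili and Zhang derive the Eldan--Gross inequality from the estimate
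$$
\Var(P_tf)\le w^{\tanh t}\Var(f)\qquad\text{whenever}\qquad \sum_{j}\Inf_j(f)^2\le w\Var(f),
$$
a quantitative Benjamini--Kalai--Schramm theorem. We determine what remains of it for the Langevin semigroups of non-product measures $e^{-V}dx$ on $\R^n$ with $I\le\nabla^2V\le\kappa I$. For fixed $t>0$ and $\kappa$ bounded away from $1$, we find the exact asymptotics, as $w\to0$, of the best dimension-free factor that can replace $w^{\tanh t}$. Its order is $\min\{1,\kappa/\log(1/w)\}$. Thus power decay is lost for every $\kappa>1$, and small influences force noise sensitivity in this class precisely when $\kappa=o(\log(1/w))$. We also give a Gaussian measure conditioned on a convex polyhedron, and a monotone Boolean function with $w=O(\log^2n/n)$ that is asymptotically as noise stable as a Gaussian half-space.
\end{abstract}

\maketitle

{\footnotesize
\noindent{\em 2020 Mathematics Subject Classification.} 60E15; 47D07.

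\noindent{\em Key words.} Influences. Noise sensitivity. Hypercontractivity. Log-concave measures. Bakry--\'Emery curvature.}

\section{Introduction}

Let $d\mu=e^{-V}dx$ be a probability measure on $\R^n$ with $V$ smooth, and consider the Langevin semigroup
$$
P_t=e^{-tL},\qquad L=-\Delta+\nabla V\cdot\nabla .
$$
Expectations and norms refer to $\mu$. For $1\le\kappa<\infty$, let $\M_\kappa$ be the class of all such measures, in all dimensions, with
$$
I\le\nabla^2V\le\kappa I .
$$
The left inequality is the Bakry--\'Emery condition $\CD(1,\infty)$, and other positive curvature bounds reduce to it by scaling. Writing $\E_{x_j}$ for the conditional expectation given all variables except $x_j$, set
$$
\Inf_j(f):=\E|f-\E_{x_j}f|,\qquad W(f):=\sum_{j}\Inf_j(f)^2,\qquad \Wg(f):=\sum_j\|\partial_jf\|_1^2 .
$$
The numbers $\|\partial_jf\|_1$ are the \emph{geometric influences} of Keller, Mossel and Sen \cite{KMS1}. If $f$ is Boolean, that is, $\{-1,1\}$-valued, then $\|\partial_jf\|_1$ means the integral of $e^{-V}$ against the measure $|\partial_jf|$. The isoperimetric inequality of \cite{BL} and the coarea formula, applied on coordinate lines, give
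\begin{equation}\label{eq:compare}
W(f)\le\frac{\pi}{2}\Wg(f).
\end{equation}
A sequence of functions is \emph{noise sensitive} if $\Var(P_tf)/\Var(f)\to0$ along it for every $t>0$.

Ivanisvili and Zhang \cite{IZ} extended the Eldan--Gross inequality \cite{EG} to products of positively curved diffusion spaces. Their argument uses the product structure only in the following estimate, which we quote for one-dimensional factors.

\begin{theorem}[{\cite[Lemma 9]{IZ}}]\label{thm:IZ}
Let $\mu$ be the $n$-fold product of a measure on $\R$ satisfying $\CD(1,\infty)$. If $f\in L^2(\mu)$ and $W(f)\le w\Var(f)$, then
\begin{equation}\label{eq:IZ}
\Var(P_tf)\le w^{\tanh t}\Var(f),\qquad t>0.
\end{equation}
\end{theorem}

This quantifies the theorem of Benjamini, Kalai and Schramm \cite{BKS} that small influences imply noise sensitivity. Power bounds of this kind were proved on the cube by Keller--Kindler \cite{KK}, in Gauss space by Keller--Mossel--Sen \cite{KMS2}, and for products of strongly log-concave measures, with geometric influences, by Bouyrie \cite{Bou}. The proof of \eqref{eq:IZ} follows van Handel \cite{Ros}, and later variants appear in \cite{CD,AHT}. The non-product examples in \cite{CEL,Bou}, such as spheres and Schreier graphs, have derivatives that commute with the semigroup. For dependent measures on the cube, Koehler--Lifshitz--Minzer--Mossel \cite{KLMM} obtained influence inequalities for mixing Markov random fields of bounded degree. Chen--Chen--Zhang \cite{CCZ} carried out the scheme of \cite{IZ} under a Dobrushin-type condition, which yields a coordinatewise gradient estimate.

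It is natural to ask whether curvature can take the place of independence in \eqref{eq:IZ}. We show that it cannot, and we compute the loss. For $0<w<1$ put
$$
S_\kappa(w,t):=\sup\left\{\frac{\Var(P_tf)}{\Var(f)}:\ \mu\in\M_\kappa,\ 0<\Var(f)<\infty,\ W(f)\le w\Var(f)\right\}.
$$
The class $\M_1$ consists of the translates of standard Gaussian measures, so $S_1(w,t)\le w^{\tanh t}$. For general $\kappa$, the Poincar\'e inequality gives $S_\kappa(w,t)\le e^{-2t}$. We know of no earlier bound for $\kappa>1$ that tends to zero with $w$. Below, \emph{monotone} means nondecreasing in each variable.

\begin{theorem}\label{thm:main}
There is a universal $C>0$ such that for all $\kappa\ge1$, $t>0$ and $0<w<1$,
\begin{equation}\label{eq:nonasymp}
S_\kappa(w,t)\le C\,\frac{\kappa+1/t}{\log(1/w)} .
\end{equation}
If $t>0$ and $\kappa_0>1$ are fixed and $w\to0$, then uniformly in $\kappa\ge\kappa_0$,
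\begin{equation}\label{eq:main}
S_\kappa(w,t)=(1+o(1))\max_{1\le s\le\kappa}\ \frac{e^{-2st}(s-1)(\kappa-s)}{(s-1)(\kappa-s)+\frac s2\log(1/w)} .
\end{equation}
Formula \eqref{eq:main} remains true if the supremum is restricted to monotone $f$ that also satisfy $\Wg(f)\le w\Var(f)$. If it is restricted further to Boolean $f$ with $|\E f|\le1/\log(1/w)$, it is still at least $2/\pi-o(1)$ times the right-hand side.
\end{theorem}

The maximum in \eqref{eq:main} is comparable to $\min\{1,\kappa/\log(1/w)\}$, with constants depending on $t$ and $\kappa_0$. Hence no dimension-free power bound holds on $\M_\kappa$, however close $\kappa>1$ is to $1$. Moreover, given $w_k\to0$ and $\kappa_k\ge1$, the conditions $\mu_k\in\M_{\kappa_k}$ and $W(f_k)\le w_k\Var(f_k)$ force noise sensitivity if and only if
$$
\kappa_k=o(\log(1/w_k)).
$$
The threshold is the same for monotone Boolean functions, although we do not determine the exact constant for them.

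A very large $\kappa$ can make $W$ small for a trivial reason. A planar Gaussian measure concentrated near the diagonal nearly determines each coordinate from the other, so $\sgn(x_1+x_2)$ has small $W$. The assertions about $\Wg$ show that our examples are not of this kind. When no upper bound on the Hessian is required, there is a particularly simple one.

\begin{theorem}\label{thm:poly}
For all large $n$ there are a convex polyhedron $K_n\subset\R^{n+1}$ and numbers $u_n,m_n$ with the following properties. Let $\mu_n$ be the standard Gaussian measure conditioned on $K_n$, let $P_t$ be its Langevin semigroup with reflection at the boundary, and let
$$
f_n(x_0,\dots,x_n):=\sgn\Big(\max_{1\le j\le n}x_j-u_n\Big).
$$
Then $\Wg(f_n)=O(\log^2n/n)$, while $\E f_n\to0$, $\mu_n\{f_n\ne\sgn(x_0-m_n)\}\to0$, and
$$
\lim_{n\to\infty}\Var(P_tf_n)=\frac2\pi\arcsin(e^{-2t}),\qquad t>0 .
$$
\end{theorem}

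So $f_n$ is almost the dictator function of a variable that has no influence on it, and its noise stability tends to that of a Gaussian half-space. The size of $\Wg(f_n)$ is optimal up to the logarithmic factor, since $\sqrt{n\Wg(f)}\ge\E|\nabla f|\ge c\Var(f)$ for Boolean $f$ by \cite{BL}. We stress that these examples limit the estimate \eqref{eq:IZ}. They are not offered as counterexamples to the Eldan--Gross inequality.

The upper bounds use the Helffer--Sj\"ostrand operator \cite{HS}, and apply scalar inequalities to the components of a vector field as in \cite{BCE,BK}. Hypercontractivity shows that a function with small influences is almost uncorrelated with the divergence of any low-frequency vector field. It remains to bound how strongly $\nabla^2V$ can couple low and high frequencies. The worst coupling turns out to be a $2\times2$ matrix, and we realize it by a measure.

\section{Bounded Hessian case}

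This section proves Theorem \ref{thm:main}. Fix $t>0$ and write
$$
\ell:=\log\frac1w,\qquad g(s):=(s-1)(\kappa-s),\qquad \Theta_\kappa(\lambda):=\max_{1\le s\le\kappa}\frac{e^{-2st}g(s)}{g(s)+s\lambda}.
$$
The maximum in \eqref{eq:main} is $\Theta_\kappa(\ell/2)$.

Let $\mu\in\M_\kappa$. On the space $L^2(\mu;\R^n)$ of vector fields, with norm $\|\cdot\|$, let $B$ act as $L$ on each component, let $H$ be multiplication by $\nabla^2V$, and put $A=B+H$. Since $H$ is bounded, $A$ is self-adjoint on the domain of $B$. For fields with components in $H^1(\mu)$,
$$
\|X\|_A^2:=\|A^{1/2}X\|^2=\sum_j\|\nabla X_j\|_2^2+\langle HX,X\rangle\le\kappa\sum_j\|X_j\|_{H^1}^2,
$$
where $\|u\|_{H^1}^2=\|u\|_2^2+\|\nabla u\|_2^2$. We also write $\partial_j^*u=-\partial_ju+u\,\partial_jV$ and $\delta X=\sum_j\partial_j^*X_j$. The following facts are standard.

\begin{proposition}\label{prop:standard}
Let $\mu\in\M_\kappa$ and $\tau>0$.
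\begin{enumerate}
\item Hypercontractivity \cite[Theorem 5.2.3, Proposition 5.7.1]{BGL}: $\|P_\tau u\|_p\le\|u\|_2$ for $2\le p\le1+e^{2\tau}$.
\item Smoothing \cite[Theorem 4.7.2]{BGL}: $\|\nabla P_\tau u\|_\infty\le(2\tau)^{-1/2}\|u\|_\infty$.
\item Concentration \cite[Section 5.4]{BGL}: $\mu\{|u-\E u|>r\}\le2e^{-r^2/2}$ if $u$ is $1$-Lipschitz and $r>0$.
\item Helffer--Sj\"ostrand representation: $\|\delta X\|_2\le\|X\|_A$ for all $X$ with components in $H^1(\mu)$. If $\E\psi=0$ and $\|\psi\|_2=1$, then $Y=\nabla L^{-1}\psi$ satisfies $\|Y\|_A=1$ and $P_\tau\psi=\delta e^{-\tau A}Y$.
\end{enumerate}
\end{proposition}

The last item is verified in Appendix \ref{app:HS}. Our first lemma is the only step of the upper bound that involves influences.

\begin{lemma}\label{lem:low}
For $0<\eps\le1/2$ there is $\ell_0(\eps)$ with the following property. Let $\ell\ge\ell_0(\eps)$, $\kappa\le\ell^2$, $\mu\in\M_\kappa$ and $\lambda=(1-\eps)\ell/2$. If $\|f\|_2\le1$ and $W(f)\le e^{-\ell}$, then every $X$ in the range of $\mathbf 1_{[0,\lambda]}(B)$ satisfies
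$$
|\langle f,\delta X\rangle|\le e^{-\eps^2\ell/20}\|X\| .
$$
\end{lemma}

\begin{proof}
Put $M=e^{(1+\eps)\lambda}=e^{(1-\eps^2)\ell/2}$. Fix $j$ and a function $u$ in the range of $\mathbf 1_{[0,\lambda]}(L)$ with $\|u\|_2=1$. We first find a bounded Lipschitz function $\tilde u$ such that
\begin{equation}\label{eq:approx}
\|\partial_j^*\tilde u\|_\infty\le C\ell^3M,\qquad \|u-\tilde u\|_{H^1}\le C\sqrt\ell\,e^{-\eps^2\ell/16}.
\end{equation}
By the spectral theorem, $u=P_{1/\lambda}h$ with $h=e^{L/\lambda}u$. Hypercontractivity at time $\eps/2$ gives
$$
\|h\|_{2+\eps}\le\|e^{\eps L/2}h\|_2\le e^{1+\eps\lambda/2}.
$$
Therefore $\tilde h=h\mathbf 1_{\{|h|\le M\}}$ satisfies
$$
\|h-\tilde h\|_2^2\le M^{-\eps}\|h\|_{2+\eps}^{2+\eps}\le e^3e^{-\eps^2\lambda/2}\le e^3e^{-\eps^2\ell/8}.
$$
For $v=P_{1/\lambda}\tilde h$, the smoothing estimate and the spectral theorem yield
$$
|v|\le M,\qquad|\nabla v|\le M\sqrt\lambda,\qquad\|u-v\|_{H^1}\le\sqrt{1+\lambda}\,\|h-\tilde h\|_2 .
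$$

Choose a smooth $\chi:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and set
$$
\tilde u:=\chi\Big(\frac{\partial_jV}{\kappa\ell}\Big)\,v .
$$
The function $\partial_jV$ is $\kappa$-Lipschitz, so the gradient of the cutoff is at most $C/\ell$. Hence
$$
|\partial_j^*\tilde u|\le M\sqrt\lambda+CM/\ell+2\kappa\ell M\le C\ell^3M .
$$
Both $v-\tilde u$ and its gradient are bounded by $CM\sqrt\ell$ and vanish outside $\{|\partial_jV|>\kappa\ell\}$. Since $\E\partial_jV=0$, this set has measure at most $2e^{-\ell^2/2}$. Thus $\|v-\tilde u\|_{H^1}\le CM\sqrt\ell\,e^{-\ell^2/4}$, and \eqref{eq:approx} follows.

Apply this construction to each nonzero $X_j$, normalized, and multiply back by $\|X_j\|_2$ to obtain a field $\tilde X$. Integration by parts in $x_j$ shows that $\E_{x_j}\partial_j^*\tilde X_j=0$. Consequently
$$
|\langle f,\delta\tilde X\rangle|=\Big|\sum_j\langle f-\E_{x_j}f,\partial_j^*\tilde X_j\rangle\Big|\le C\ell^3M\sum_j\Inf_j(f)\|X_j\|_2\le C\ell^3e^{-\eps^2\ell/2}\|X\| .
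$$
By Proposition \ref{prop:standard}(4), the remainder satisfies
$$
|\langle f,\delta(X-\tilde X)\rangle|\le\|X-\tilde X\|_A\le C\ell^{3/2}e^{-\eps^2\ell/16}\|X\| .
$$
Adding the two bounds proves the lemma for large $\ell$.
\end{proof}

The second lemma concerns operators only. Its first assertion is in the spirit of the Davis--Kahan theorem \cite{DK}, and its second is responsible for the exact constant.

\begin{lemma}\label{lem:operator}
Let $B\ge0$ and $1\le H\le\kappa$ be self-adjoint operators on a real Hilbert space. Put $A=B+H$ and $\Pi=\mathbf 1_{(\lambda,\infty)}(B)$, where $\lambda\ge1$. Let $U=e^{-tA}Y$ with $\|Y\|_A=1$. Then
\begin{equation}\label{eq:crude}
\|\Pi U\|_A^2\le\frac{\lambda+\kappa}{\lambda^2}\big(t^{-1/2}+\sqrt\kappa\big)^2 .
\end{equation}
If $t$ and $R$ are fixed, $\kappa\le R\lambda$ and $\lambda\to\infty$, then uniformly in the other data,
\begin{equation}\label{eq:fine}
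\min_{0\le\theta\le1}\|(1-\theta)U+\theta\,\Pi U\|_A^2\le\Theta_\kappa(\lambda)+o(\kappa/\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be in the domain of $B$. Since $H^2\le\kappa H\le\kappa A$ and $A\ge1$,
\begin{equation}\label{eq:BX}
\lambda\|\Pi X\|\le\|B\Pi X\|\le\|BX\|\le\|AX\|+\sqrt\kappa\,\|X\|_A\le2\sqrt\kappa\,\|AX\| .
\end{equation}
Since $B\ge\lambda$ on the range of $\Pi$, we also have
\begin{equation}\label{eq:PiX}
\|\Pi X\|_A^2\le\Big(1+\frac\kappa\lambda\Big)\langle B\Pi X,\Pi X\rangle,\qquad\lambda\langle B\Pi X,\Pi X\rangle\le\|B\Pi X\|^2 .
\end{equation}
The spectral theorem gives $\|U\|_A\le1$, $\|AU\|\le t^{-1/2}$ and $\|A^2U\|\le C_t$. Taking $X=U$ proves \eqref{eq:crude}.

It is enough to prove \eqref{eq:fine} along sequences of data for which $\lambda\to\infty$ and $\|U\|$ converges. If $\|U\|\to0$, then $\|AU\|^2\le\|U\|\|A^2U\|\to0$. In that case \eqref{eq:BX} and \eqref{eq:PiX} give $\|\Pi U\|_A^2=o(\kappa/\lambda)$, and we take $\theta=1$.

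Otherwise $X=U/\|U\|$ satisfies $\|A^2X\|=O(1)$. Define
$$
s=\|X\|_A^2,\qquad h=\langle HX,X\rangle,\qquad d=\langle B\Pi X,\Pi X\rangle,\qquad m=\|\Pi X\|_A^2,\qquad\sigma=h+d .
$$
Then $1\le h\le\sigma\le s=O(1)$. Applying \eqref{eq:BX} to both $X$ and $AX$, and using \eqref{eq:PiX}, we find
\begin{equation}\label{eq:small}
\|\Pi X\|+\|\Pi AX\|=O(\sqrt\kappa/\lambda),\qquad d=O(\kappa/\lambda).
\end{equation}
The inequality $(H-1)(\kappa-H)\ge0$ implies the Bhatia--Davis bound \cite{BD}
$$
\|(H-h)X\|^2=\|HX\|^2-h^2\le g(h)=O(\kappa).
$$
As $B\Pi X=\Pi(A-h)X-\Pi(H-h)X$, it follows from \eqref{eq:PiX} and \eqref{eq:small} that
$$
\lambda d\le\|B\Pi X\|^2\le g(h)+O(\kappa/\lambda).
$$
Now $g(h)+\kappa d=g(\sigma)+d(h+\sigma-1)$, so
\begin{equation}\label{eq:m}
\lambda m\le(\lambda+\kappa)d\le g(\sigma)+O(\kappa/\lambda).
\end{equation}

Take $\theta=s/(s+m)$. By \eqref{eq:small}, the cross term $\langle AX,\Pi X\rangle=\langle\Pi AX,\Pi X\rangle$ is $O(\kappa/\lambda^2)$. Hence
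$$
\|(1-\theta)X+\theta\,\Pi X\|_A^2=\frac{sm}{s+m}+O(\kappa/\lambda^2).
$$
The spectral measure of $X$ with respect to $A$ has mean $s$, and $x\mapsto xe^{2tx}$ is convex on $[1,\infty)$. Jensen's inequality therefore gives $1=\|e^{tA}U\|_A^2\ge se^{2ts}\|U\|^2$. We conclude that
$$
\|(1-\theta)U+\theta\,\Pi U\|_A^2\le\frac{e^{-2ts}m}{s+m}+O(\kappa/\lambda^2)\le\frac{e^{-2t\sigma}m}{\sigma+m}+O(\kappa/\lambda^2).
$$
The last fraction is increasing and $1$-Lipschitz in $m\ge0$. By \eqref{eq:m} we may replace $m$ by $\max\{g(\sigma),0\}/\lambda$ at a cost of $O(\kappa/\lambda^2)$. The resulting fraction is at most $\Theta_\kappa(\lambda)$ if $\sigma\le\kappa$, and is zero otherwise.
\end{proof}

We turn to the ingredients of the lower bound. Let $\gamma$ be the standard Gaussian measure on $\R$, and let $Nk=-k''+xk'$. We need an approximate eigenfunction of $N$ whose derivative is supported far in the tail.

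\begin{lemma}\label{lem:omega}
For all large $r$ there are a smooth nondecreasing function $\omega$ with compactly supported derivative and a number $\lambda=r^2/4+O(r)$ such that, with respect to $\gamma$,
$$
\E\omega=0,\qquad\|\omega\|_2^2=\frac1{\lambda+1},\qquad\|\omega'\|_2=1,\qquad\|\omega'\|_1^2\le e^{-r^2/2}.
$$
Moreover, $\xi:=N\omega-(\lambda+1)\omega$ is orthogonal to $1$ and to $\omega$, and $\|\xi\|_2\le C$ with $C$ universal.
\end{lemma}

\begin{proof}
Fix a smooth $\beta\ge0$ supported in $[0,1]$ with $\int\beta^2dx=\sqrt{2\pi}$. Let $\omega$ be the mean-zero function with $\omega'(x)=e^{x^2/4}\beta(x-r)$, and put $\lambda=\|\omega\|_2^{-2}-1$. Then $\|\omega'\|_2=1$, and Cauchy--Schwarz gives $\|\omega'\|_1^2\le\gamma([r,\infty))\le e^{-r^2/2}$.

Every smooth $k$ with $k'$ supported in $[r,r+1]$ satisfies
\begin{equation}\label{eq:hardy}
\Var_\gamma(k)\le4r^{-2}\|k'\|_2^2 .
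\end{equation}
Indeed, we may assume that $k=0$ on $(-\infty,r]$, and then $r\|k\|_2^2\le\int xk^2d\gamma=2\int kk'd\gamma$. In particular $\|\omega\|_2\le2/r$.

The function $k=N\omega-\frac{r^2}4\omega$ has mean zero, and
$$
k'(x)=e^{x^2/4}\Big(-\beta''(x-r)+\frac{x^2-r^2+2}4\,\beta(x-r)\Big).
$$
So $\|k'\|_2=O(r)$, and $\|k\|_2\le C$ by \eqref{eq:hardy}. Since $\langle N\omega,\omega\rangle=1$, we get
$$
1-\frac{r^2}{4(\lambda+1)}=\langle k,\omega\rangle=O(1/r),
$$
which is the claim about $\lambda$. Finally, $\E\xi=\langle\xi,\omega\rangle=0$ and $k-\xi$ is a multiple of $\omega$. Thus $\|\xi\|_2\le\|k\|_2$.
\end{proof}

We use $\omega$ to couple the slowly relaxing variable $x_0$ to the rapidly relaxing sum $F=n^{-1/2}\sum_{j=1}^n\omega(x_j)$. Given a $2\times2$ matrix $\mH$, the potential is essentially
$$
\frac12|x|^2+\frac12\langle(\mH-I)z,z\rangle,\qquad z=(x_0,F).
$$
For large $n$, the Hessian of $F$ is small in operator norm and $|\nabla F|$ is typically close to $1$. Thus $F$ enters the curvature like a coordinate, although it relaxes at a rate of order $\lambda$. The cutoffs needed to obtain Hessian bounds at every point are given in Appendix \ref{app:realize}, where the next statement is proved.

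\begin{proposition}\label{prop:realize}
Fix $\omega,\lambda,\xi$ from Lemma \ref{lem:omega}, a number $\kappa>1$, and a symmetric $2\times2$ matrix $I\le\mH\le\kappa I$. Put $\mA=\mH+\diag(0,\lambda)$. For large $n$ there are $\mu_n\in\M_\kappa$ on $\R^{n+1}$ and smooth functions $G,F$ in the domain of its operator $L$ such that the following hold as $n\to\infty$.
\begin{enumerate}
\item $F$ is monotone and does not depend on $x_0$. Both $F$ and $\mu_n$ are symmetric in $x_1,\dots,x_n$, and $\Wg(F)\to\|\omega'\|_{L^1(\gamma)}^2$.
\item $(G,F)$ converges in law, together with all moments, to a centered Gaussian vector with covariance $\mA^{-1}$.
\item $(LG,LF)=\mA(G,F)+(e_1,e_2)$, where $\|e_1\|_2\to0$ and $\|e_2\|_2\to\|\xi\|_{L^2(\gamma)}$.
\end{enumerate}
\end{proposition}

We can now combine the ingredients.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mu\in\M_\kappa$, let $f$ and $\psi$ have mean zero and variance one, and suppose that $W(f)\le w$. By Proposition \ref{prop:standard}(4), $\langle P_tf,\psi\rangle=\langle f,\delta U\rangle$ with $U=e^{-tA}Y$ and $\|Y\|_A=1$. Take $\lambda=(1-\eps)\ell/2$ with $0<\eps\le1/2$. For $0\le\theta\le1$, write
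$$
U=\theta(U-\Pi U)+\big[(1-\theta)U+\theta\,\Pi U\big].
$$
If $\ell\ge\ell_0(\eps)$ and $\kappa\le\ell^2$, then Lemma \ref{lem:low} applies to the first term. Since $\|U\|\le1$, we obtain
\begin{equation}\label{eq:dual}
\langle P_tf,\psi\rangle\le e^{-\eps^2\ell/20}+\|(1-\theta)U+\theta\,\Pi U\|_A .
\end{equation}
The supremum of the left-hand side over $\psi$ is $\sqrt{\Var(P_tf)}$.

Because $S_\kappa\le1$, inequality \eqref{eq:nonasymp} is trivial if $\ell$ is bounded or $\kappa\ge\ell/4$. In the remaining range it follows from \eqref{eq:dual} and \eqref{eq:crude} with $\eps=1/2$ and $\theta=1$.

From now on $\kappa\ge\kappa_0$ and $\ell\to\infty$. Testing $s=(1+\kappa_0)/2$, and using $g(s)\le s\kappa$, we find
\begin{equation}\label{eq:Theta}
\Theta_\kappa(\lambda)\ge c(t,\kappa_0)\min\Big\{1,\frac\kappa\lambda\Big\},\qquad\frac{g(s)}{g(s)+s\lambda}\le\min\Big\{1,\frac\kappa\lambda\Big\}\quad(1\le s\le\kappa).
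\end{equation}
So any maximizing $s$ lies in $(1,\kappa)$ and is bounded in terms of $t$ and $\kappa_0$. Also, $\Theta_\kappa(\lambda)$ decreases in $\lambda$ while $\lambda\Theta_\kappa(\lambda)$ increases. Changing $\lambda$ by some factor therefore changes $\Theta_\kappa(\lambda)$ by at most that factor.

Both $S_\kappa(w,t)$ and $\Theta_\kappa(\ell/2)$ are nondecreasing in $\kappa$ and at most $e^{-2t}$. Taking $s$ close to $1$ shows that $\Theta_{R\ell}(\ell/2)\to e^{-2t}$ as $R\to\infty$, uniformly in $\ell\ge1$. It thus suffices to prove all the remaining assertions for $\kappa\le R\ell$ with $R$ fixed. Implicit constants may now depend on $t,\kappa_0,R$.

\emph{Upper bound.} By \eqref{eq:Theta}, $\Theta_\kappa(\lambda)\ge c\kappa/\lambda$, so the error terms in \eqref{eq:dual} and \eqref{eq:fine} are negligible. Hence
$$
S_\kappa(w,t)\le(1+o(1))\Theta_\kappa(\lambda)\le\frac{1+o(1)}{1-\eps}\,\Theta_\kappa(\ell/2).
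$$
Since $\eps$ is arbitrary, this is the upper bound in \eqref{eq:main}.

\emph{Lower bound.} Apply Lemma \ref{lem:omega} with $r^2/2=\ell+4\log\ell$, and let $\lambda$ now be the number it provides. Then $\lambda=(1+o(1))\ell/2$ and $\|\omega'\|_1^2\le w/\ell^4$. Let $s$ attain the maximum $\Theta_\kappa(\lambda)$, and put
$$
a=s+\frac{g(s)}\lambda,\qquad\mH=\begin{pmatrix}a&-\sqrt{g(a)}\\-\sqrt{g(a)}&\kappa+1-a\end{pmatrix},\qquad\mA=\mH+\diag(0,\lambda).
$$
Here $a=O(1)$, and $s<a<\kappa$ once $\lambda>s-1$. The matrix $\mH$ has trace $\kappa+1$ and determinant $\kappa$, so its eigenvalues are $1$ and $\kappa$. Furthermore,
$$
\det(\mA-sI)=-g(s)+\lambda(a-s)=0 .
$$
The eigenvalues of $\mA$ are therefore $s$ and $s^*=\lambda+\kappa+1-s$, and $s^*$ is comparable to $\ell$. Let $(v_1,v_2)$ be a unit eigenvector for $s$ with $v_2\ge0$. Then $a=sv_1^2+s^*v_2^2$.

Take $\mu_n,G,F$ from Proposition \ref{prop:realize}, and set $\psi=\sqrt s\,(v_1G+v_2F)$. In the rest of the proof, arrows denote limits as $n\to\infty$ with $w$ and $\kappa$ fixed, while $O$ and $o$ refer to $\ell\to\infty$. We have
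$$
\Var(\psi)\to1,\qquad\Cov(F,\psi)\to\frac{v_2}{\sqrt s},\qquad\Var(F)\to\sigma^2:=\frac a{ss^*}\ge\frac1{s^*}.
$$
So the correlation of $F$ and $\psi$ tends to a number $\rho>0$ with
\begin{equation}\label{eq:rho}
\rho^2=\frac{s^*v_2^2}a=1-\frac{sv_1^2}a\ge1-\frac sa=\frac{g(s)}{g(s)+s\lambda}.
\end{equation}
By Proposition \ref{prop:realize}(3),
$$
\|L\psi-s\psi\|_2\to\sqrt s\,v_2\|\xi\|_2=\rho\sqrt{sa/s^*}\,\|\xi\|_2=O(\rho/\sqrt\ell).
$$
Duhamel's formula and $s\ge1$ give $\|P_t\psi-e^{-st}\psi\|_2\le\|L\psi-s\psi\|_2$. Consequently, for every $f\in L^2(\mu_n)$,
\begin{equation}\label{eq:test}
\sqrt{\Var(P_tf)\Var(\psi)}\ge\Cov(f,P_t\psi)\ge e^{-st}\Cov(f,\psi)-\sqrt{\Var(f)}\,\|L\psi-s\psi\|_2 .
\end{equation}
With $f=F$, this and \eqref{eq:rho} yield
$$
\liminf_{n\to\infty}\frac{\Var(P_tF)}{\Var(F)}\ge(1-o(1))e^{-2st}\rho^2\ge(1-o(1))\Theta_\kappa(\ell/2).
$$
On the other hand, $\Wg(F)/\Var(F)\to\|\omega'\|_1^2/\sigma^2=O(w/\ell^3)$. By \eqref{eq:compare}, the monotone function $F$ satisfies both influence constraints when $\ell$, and then $n$, is large. This proves \eqref{eq:main} and its restricted version.

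\emph{Boolean functions.} The coarea formula on lines gives
$$
\int_\R\|\partial_1\sgn(F-\tau)\|_1\,d\tau=2\|\partial_1F\|_1 .
$$
Hence for some $\tau_n\in[0,\sigma/\ell]$, the monotone function $f=\sgn(F-\tau_n)$ satisfies $\|\partial_1f\|_1\le2\ell\sigma^{-1}\|\partial_1F\|_1$. By symmetry,
$$
\Wg(f)\le4\ell^2\sigma^{-2}\Wg(F)\to4\ell^2\sigma^{-2}\|\omega'\|_1^2=O(w/\ell).
$$
Pass to a subsequence along which $\tau_n/\sigma\to b\in[0,1/\ell]$. The Gaussian limit gives
$$
|\E f|\to\gamma([-b,b])<\frac1\ell,\qquad\Cov(f,\psi)\to\sqrt{\frac2\pi}\,e^{-b^2/2}\rho .
$$
Thus $f$ satisfies all the constraints for large $n$. By \eqref{eq:test}, the lower limit of $\Var(P_tf)/\Var(f)$ is at least $(2/\pi-o(1))\Theta_\kappa(\ell/2)$.
\end{proof}

\section{Polyhedral analogue}

In Theorem \ref{thm:poly}, the coupling between $x_0$ and the other variables comes from a hard constraint. Here $P_t$ is the symmetric semigroup of the Dirichlet form $\E|\nabla f|^2$ on $H^1(K_n,\mu_n)$, and derivatives are taken in the interior of $K_n$. Since $K_n$ is convex, the Poincar\'e inequality $\Var(f)\le\E|\nabla f|^2$ holds \cite{BrL}. We write $\varphi$ and $\Phi$ for the density and the distribution function of $\gamma$.

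\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $u=u_n>0$ solve $n\varphi(u)=u^2$, so that $u\sim\sqrt{2\log n}$. Put
$$
\eps=u^{-7/4},\qquad\Lambda(y)=n\log\Phi(u+\eps y),\qquad m=m_n=\Lambda'(0)\sim u^{1/4}.
$$
Writing $y=x_0-m$, define
$$
K_n:=\{x\in\R^{n+1}:\ x_j\le u+\eps y\ \text{ for }1\le j\le n\}.
$$
The law of $y$ under $\mu_n$ has a density with respect to $\gamma$ proportional to $e^{\Lambda(y)-\Lambda(0)-my}$. This expression is at most $1$, because $\Lambda$ is concave. Since $u\eps\to0$, on bounded intervals we have
$$
\Lambda''(y)=O\big(n\eps^2u\varphi(u)\big)=O(u^{-1/2}).
$$
So the density of $y$ with respect to $\gamma$ is uniformly bounded and tends to $1$ pointwise. In particular $\E y\to0$ and $\Var(y)\to1$.

If $y<0$, then $f_n=-1$. For fixed $y>0$,
$$
\mu_n(f_n=-1\mid y)=e^{\Lambda(0)-\Lambda(y)}=e^{-my+o(1)}\to0 .
$$
By dominated convergence, $\mu_n\{f_n\ne\sgn y\}\to0$ and $\E f_n\to0$.

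Clearly $\partial_0f_n=0$. For $j\ge1$, the function $f_n$ can jump along a line in direction $j$ only if $y>0$, and only at $x_j=u$. The conditional density of $x_j$ at that point is $\varphi(u)/\Phi(u+\eps y)\le2\varphi(u)$. Hence $\|\partial_jf_n\|_1\le4u^2/n$, and
$$
\Wg(f_n)\le16u^4/n=O(\log^2n/n).
$$

It remains to identify the action of $P_t$ on functions of $y$. We use an approximate integration by parts, as in Courtade--Fathi \cite{CF}. The quadratic form $\E|\nabla v|^2-\Var(v)$ is nonnegative, and its value at $y$ tends to zero. Cauchy--Schwarz for this form, together with $\E y\to0$, gives
\begin{equation}\label{eq:stein}
|\E(yv-\partial_0v)|\le\eta_n\|v\|_{H^1}\quad\text{for all }v\in H^1(K_n,\mu_n),\qquad\eta_n\to0 .
\end{equation}
Let $k\in C_c^\infty(\R)$ and $k_\tau=e^{-\tau N}k$. The first two derivatives of $k_\tau$ are bounded uniformly in $\tau$. For $\|\psi\|_2\le1$ and $0<\tau<t$,
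$$
\frac d{d\tau}\langle k_{t-\tau}(y),P_\tau\psi\rangle=\E(yv-\partial_0v),\qquad v=k_{t-\tau}'(y)P_\tau\psi,
$$
and $\|v\|_{H^1}\le C_k(1+\tau^{-1/2})$ by the spectral theorem. Integrating in $\tau$ and using \eqref{eq:stein}, we get
$$
\|P_t(k(y))-k_t(y)\|_2\to0 .
$$
This extends to every $k\in L^2(\gamma)$, because both semigroups are contractions and the densities of $y$ are uniformly bounded. Taking $k=\sgn$ and using Sheppard's formula, we conclude that
\[
\Var(P_tf_n)\to\Var_\gamma(e^{-tN}\sgn)=\frac2\pi\arcsin(e^{-2t}).\qedhere
\]
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:realize}}\label{app:realize}

Constants in this appendix may depend on $\omega$ and $\kappa$, but not on $n$. Matrix norms are operator norms. Set
$$
G=x_0,\qquad F=\frac1{\sqrt n}\sum_{j=1}^n\omega(x_j),\qquad Z=\frac1{\sqrt n}\sum_{j=1}^n\xi(x_j),\qquad T=|\nabla F|^2=\frac1n\sum_{j=1}^n\omega'(x_j)^2 .
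$$
Uniformly on $\R^{n+1}$,
\begin{equation}\label{eq:derivs}
T=O(1),\qquad\|\nabla^2F\|+|\nabla T|=O(n^{-1/2}),\qquad\|\nabla^2T\|=O(n^{-1}).
\end{equation}
Fix a smooth $\zeta:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $b=\log n$ and $Q(z)=\frac12\langle(\mH-I)z,z\rangle\ge0$ for $z\in\R^2$, define
$$
\zeta_n(z)=\zeta\Big(\frac{\log|z|}{\log b}\Big),\qquad q=\zeta_nQ,\qquad\chi=\zeta(b(T-1)),\qquad\Psi=\chi\cdot q(G,F),
$$
where $\zeta_n(0)=1$. The derivatives of $\zeta_n$ of order $i=1,2$ are $O(|z|^{-i}/\log b)$. Therefore
$$
|\nabla q(z)|\le C|z|,\qquad\nabla^2q=\zeta_n\,(\mH-I)+O(1/\log b).
$$
As $q$ is supported in $\{|z|\le b^2\}$, we also have $|q|+|\nabla q|=O(b^4)$.

Let $J$ be the Jacobian matrix of $(G,F)$, so that $JJ^{\top}=\diag(1,T)$. By \eqref{eq:derivs}, every term of $\nabla^2\Psi$ that contains $\nabla^2F$ or a derivative of $\chi$ is $O(b^6/\sqrt n)$. Thus, uniformly on $\R^{n+1}$,
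$$
\nabla^2\Psi=\chi\,\zeta_n(G,F)\,J^{\top}(\mH-I)J+o(1).
$$
Since $T\le1+2/b$ wherever $\chi\ne0$, there are positive numbers $\eps_n\to0$ with
$$
-\eps_nI\le\nabla^2\Psi\le(\kappa-1+\eps_n)I .
$$
Put
$$
V_n=\frac12|x|^2+c_n\Psi,\qquad c_n=\frac{\kappa-1}{\kappa-1+(\kappa+1)\eps_n},\qquad\alpha_n=(1-c_n\eps_n)^{-1/2}.
$$
Then $c_n,\alpha_n\to1$ and $I\le\alpha_n^2\nabla^2V_n\le\kappa I$. So the probability measure $\mu_n$ proportional to $e^{-V_n(\alpha_nx)}dx$ belongs to $\M_\kappa$. The functions required by the proposition will be $G(\alpha_nx)$ and $F(\alpha_nx)$. The dilation preserves their joint law and multiplies $L$ and $\Wg$ by $\alpha_n^2$. It is therefore enough to verify the three assertions for $G,F$ and the probability measure $\nu_n$ proportional to $e^{-V_n}dx$.

Under $\gamma^{\otimes(n+1)}$, the central limit theorem and Lemma \ref{lem:omega} show that $(G,F,Z)$ converges to a vector of independent centered Gaussians with variances $1$, $1/(\lambda+1)$ and $\|\xi\|_2^2$. All its moments stay bounded, since $\omega$ and $\xi$ are bounded. By Chebyshev's inequality, the event
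$$
\Omega_n=\{|T-1|<1/b,\ |(G,F)|<b\}
$$
has probability tending to $1$, and on it $\Psi=Q(G,F)$. Since $\Psi\ge0$ everywhere, the densities of $\nu_n$ with respect to $\gamma^{\otimes(n+1)}$ are uniformly bounded. It follows that under $\nu_n$ the moments of $(G,F,Z)$ stay bounded, and that its limit law is the previous one reweighted by $e^{-Q}$. The limit law of $Z$ is unchanged, while that of $(G,F)$ has inverse covariance
$$
\diag(1,\lambda+1)+\mH-I=\mA .
$$
This proves (2).

The monotonicity and symmetry in (1) hold by construction. By symmetry, the law of large numbers and the bound on the densities,
$$
\Wg(F)=\Big(\E_{\nu_n}\frac1n\sum_{j=1}^n\omega'(x_j)\Big)^2\to\|\omega'\|_{L^1(\gamma)}^2 .
$$
Finally, evaluating $q$ and its partial derivatives $q_1,q_2$ at $(G,F)$, we compute
$$
LG=G+c_n\chi q_1,\qquad LF=(\lambda+1)F+Z+c_n\chi Tq_2+c_nq\,\nabla\chi\cdot\nabla F .
$$
These functions are in $L^2(\nu_n)$, so $G$ and $F$ lie in the domain of $L$ by essential self-adjointness (see Appendix \ref{app:HS}). The last term tends to zero uniformly. The difference between $c_n\chi\cdot(q_1,Tq_2)$ and $(\mH-I)(G,F)$ is at most $o(1)|(G,F)|$ on $\Omega_n$, and at most $C|(G,F)|$ everywhere. Hence it tends to zero in $L^2(\nu_n)$. Thus $(LG,LF)-\mA(G,F)-(0,Z)\to0$ in $L^2(\nu_n)$, which proves (3).

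\section{More on the Helffer--Sj\"ostrand representation}\label{app:HS}

We verify Proposition \ref{prop:standard}(4). The operator $L$ is essentially self-adjoint on $C_c^\infty(\R^n)$ \cite[Section 3.2]{BGL}, and this space is dense in $H^1(\mu)$. For a smooth compactly supported field $X$, the relation $\partial_i\partial_j^*=\partial_j^*\partial_i+\partial_{ij}V$ gives
$$
\|\delta X\|_2^2=\sum_{i,j}\langle\partial_jX_i,\partial_iX_j\rangle+\langle HX,X\rangle\le\|X\|_A^2,
$$
with equality when $X$ is a gradient. By density, the inequality extends to fields with components in $H^1(\mu)$. Likewise, the identities $\delta\nabla u=Lu$ and $\|\nabla u\|_A=\|Lu\|_2$ extend from $C_c^\infty$ to the domain of $L$. By the Poincar\'e inequality, $L$ is invertible on mean-zero functions. Hence $Y=\nabla L^{-1}\psi$ satisfies $\delta Y=\psi$ and $\|Y\|_A=1$.

The same relation gives $\nabla Lu=A\nabla u$ for $u\in C_c^\infty$. If $X$ is in the domain of $A^{3/2}$, then
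$$
\langle\delta X,Lu\rangle=\langle X,A\nabla u\rangle=\langle\delta AX,u\rangle,\qquad u\in C_c^\infty .
$$
So $\delta X$ is in the domain of $L$, and $L\delta X=\delta AX$. The curve $\psi_\tau=\delta e^{-\tau A}Y$ is therefore continuous in $L^2(\mu)$, starts at $\psi$, and solves $\partial_\tau\psi_\tau=-L\psi_\tau$ for $\tau>0$. By uniqueness, $\psi_\tau=P_\tau\psi$.

\begin{thebibliography}{99}

\bibitem{AHT} D.~Ahlberg, M.~Hillairet and E.~Toropova, \emph{Noise sensitivity in last-passage percolation}, arXiv:2601.05361.

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BL} D.~Bakry and M.~Ledoux, \emph{L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator}, Invent. Math. 123 (1996).

\bibitem{BCE} F.~Barthe and D.~Cordero-Erausquin, \emph{Invariances in variance estimates}, arXiv:1106.5985.

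\bibitem{BK} F.~Barthe and B.~Klartag, \emph{Spectral gaps, symmetries and log-concave perturbations}, Bull. Hellenic Math. Soc. 64 (2020).

\bibitem{BKS} I.~Benjamini, G.~Kalai and O.~Schramm, \emph{Noise sensitivity of Boolean functions and applications to percolation}, Publ. Math. IH\'ES 90 (1999).

\bibitem{BD} R.~Bhatia and C.~Davis, \emph{A better bound on the variance}, Amer. Math. Monthly 107 (2000).

\bibitem{Bou} R.~Bouyrie, \emph{On quantitative noise stability and influences for discrete and continuous models}, arXiv:1401.7337.

\bibitem{BrL} H.~J.~Brascamp and E.~H.~Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. 22 (1976).

\bibitem{CD} F.~Caravenna and A.~Donadini, \emph{Enhanced noise sensitivity, 2D directed polymers and Stochastic Heat Flow}, preprint, 2025.

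\bibitem{CCZ} Z.~Chen, Z.~Chen and X.~Zhang, \emph{Discrete isoperimetric inequalities via curvature}, arXiv:2609.24687.

\bibitem{CEL} D.~Cordero-Erausquin and M.~Ledoux, \emph{Hypercontractive measures, Talagrand's inequality, and influences}, arXiv:1105.4533.

\bibitem{CF} T.~Courtade and M.~Fathi, \emph{Stability of the Bakry--\'Emery theorem on $\R^n$}, J. Funct. Anal. 279 (2020).

\bibitem{DK} C.~Davis and W.~M.~Kahan, \emph{The rotation of eigenvectors by a perturbation. III}, SIAM J. Numer. Anal. 7 (1970).

\bibitem{EG} R.~Eldan and R.~Gross, \emph{Concentration on the Boolean hypercube via pathwise stochastic analysis}, Invent. Math. 230 (2022).

\bibitem{HS} B.~Helffer and J.~Sj\"ostrand, \emph{On the correlation for Kac-like models in the convex case}, J. Stat. Phys. 74 (1994).

\bibitem{IZ} P.~Ivanisvili and H.~Zhang, \emph{On the Eldan--Gross inequality}, arXiv:2407.17864.

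\bibitem{KK} N.~Keller and G.~Kindler, \emph{Quantitative relation between noise sensitivity and influences}, Combinatorica 33 (2013).

\bibitem{KMS1} N.~Keller, E.~Mossel and A.~Sen, \emph{Geometric influences}, Ann. Probab. 40 (2012).

\bibitem{KMS2} N.~Keller, E.~Mossel and A.~Sen, \emph{Geometric influences II: correlation inequalities and noise sensitivity}, Ann. Inst. Henri Poincar\'e Probab. Stat. 50 (2014).

\bibitem{KLMM} F.~Koehler, N.~Lifshitz, D.~Minzer and E.~Mossel, \emph{Influences in mixing measures}, arXiv:2307.07625.

\bibitem{Ros} G.~Rosenthal, \emph{Ramon van Handel's remarks on the discrete cube}, lecture notes, 2020.

\end{thebibliography}

\end{document}
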